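# A short termination proof for the recursive semi-smooth Newton method with P-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer, Júdice and Rendl introduced a recursive semi-smooth Newton method that solves the Linear Complementarity Problem (LCP) and the Bound Linear Complementarity Problem (BLCP) with a P-matrix in finitely many steps. A single short proof is given for both problems, with or without their algorithmic enhancement. Apart from the solvability of the linear systems, it needs one fact, which is derived from the definition of a P-matrix: the problem has at most one solution on any box. The key observation is that a multiplier with the wrong sign for a lower bound has the right sign for an upper bound. No existence theorem and no Schur complement is used. Two omissions in the published pseudocode are filled in, and examples show that termination can fail otherwise.

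**Key words.** linear complementarity problem, P-matrix, active set methods, semismooth Newton methods, finite termination.

## 1 Introduction

Let $Q$ be a real $n\times n$ P-matrix, so that every principal minor of $Q$ is positive. Let $q\in\mathbb R^n$ and put $\alpha(x)=Qx+q$. A *box* is a product $X=X_1\times\dots\times X_n$ of nonempty closed intervals, which may be unbounded or consist of one point. A *solution on $X$* is a point $x\in X$ such that every index $i$ satisfies

$$\alpha_i(x)\,(t-x_i)\ge 0\qquad\text{for all } t\in X_i. \tag{1}$$

For $X=\mathbb R^n_+$ this is the Linear Complementarity Problem (LCP)

$$x\ge0,\qquad \alpha(x)\ge 0,\qquad x^\top\alpha(x)=0.$$

For $X_i=[a_i,b_i]$ with $a_i<b_i$ it is the Bound Linear Complementarity Problem (BLCP).

Hungerländer, Júdice and Rendl [3] solve these problems by a recursive semi-smooth Newton method (recursive SN-method), which builds on the method of [5] for symmetric $Q$. Their main result is that the method reaches the unique solution in finitely many steps. It is stated for the LCP, for the LCP with an algorithmic enhancement, and for the BLCP [3, Theorems 5, 6 and 8].

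The delicate step arises when exactly one multiplier has the wrong sign and the method drops the corresponding bound. The proof in [3] handles it with the existence and uniqueness theorem for P-matrix LCPs [9]. It then passes to an LCP of order $n-1$, whose matrix is a Schur complement and has to be a P-matrix again. The BLCP receives a separate argument.

In this paper we prove the three theorems together, starting from the definition of a P-matrix. We keep the plan of [3], which is to show that a merit function decreases, and simplify it in two ways.

- The delicate step becomes a single application of uniqueness. If dropping the bound produced an infeasible point, then reversing the bound would give a box with two solutions. Existence of a solution is thus a conclusion of the proof instead of an ingredient.
- Subproblems change only the box, never $Q$ or $q$. One induction therefore covers both problems. It needs no Schur complements, no index partitions and none of the lemmas that [3] takes from [5].

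We assume neither symmetry nor strict complementarity. We do supply two details missing from the pseudocode in [3]: the stored merit value is updated after every accepted step, and a recursive call that would fix no variable is skipped.

Section 2 describes the method and reviews related arguments. Section 3 contains the proof. In Section 4 we recover the theorems of [3] and justify our reading of the pseudocode by three small examples. Section 5 concludes.

**Notation:** For $S\subseteq\{1,\dots,n\}$, the subvector of $z$ and the principal submatrix of $Q$ indexed by $S$ are $z_S$ and $Q_S$, with $\det Q_\emptyset=1$. The all-ones vector is $e$.

## 2 The Recursive SN-Method [3]

### 2.1 Basic Notation and Description

For $x\in X$, an index is **dual infeasible** if it violates (1). The merit function $m(x)$ is the number of such indices. Condition (1) for the index $i$ involves no interval other than $X_i$, and it remains true when $X_i$ shrinks. In particular,

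$$\text{a solution on a box is a solution on every smaller box that contains it.} \tag{2}$$

A **bound** of $X$ is a constraint $x_i\ge c$ or $x_i\le c$ given by a finite endpoint $c$ of an interval $X_i$ with more than one point. An **active set** $\mathcal A$ is a set of bounds with at most one bound per index. The point $x=\mathrm{KKT}(\mathcal A)$ is defined by the following equations:

- the bounds in $\mathcal A$ hold with equality;
- $x_i=c$ whenever $X_i=\{c\}$;
- $\alpha_i(x)=0$ on the set $\mathcal I$ of remaining indices.

They determine $x$ because $\det Q_{\mathcal I}\ne0$. We call $\mathcal A$ and $x$ **primal feasible** if $x\in X$. In that case every dual infeasible index has a bound in $\mathcal A$, and we call this bound dual infeasible too.

An active set is made primal feasible as follows. While $\mathrm{KKT}(\mathcal A)\notin X$, add to $\mathcal A$ all bounds that this point attains or violates. At most one bound per index qualifies, so $\mathcal A$ remains an active set. It grows in each round, so the process stops. We denote the result by $\mathrm{Feas}(\mathcal A)$.

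The method uses two kinds of subproblems.

- **Dropping a bound $\sigma$** gives a box $X-\sigma\supseteq X$. Any active set of $X-\sigma$ is an active set of $X$ with the same KKT equations.
- **Fixing a nonempty active set $\mathcal A_0$** gives the box $X[\mathcal A_0]\subseteq X$ on which its bounds hold with equality. If $\mathcal B_0$ is an active set of $X[\mathcal A_0]$, then $\mathcal A_0\cup\mathcal B_0$ is an active set of $X$ with the same KKT equations.

Both boxes have fewer bounds than $X$. The method is shown in Table 1, where KKT, Feas and $m$ refer to the box of the current call. Recursive calls may start from any active set.

```
RSN(X)
Input:  A box X and a starting active set A.
Output: An active set A such that KKT(A) is the solution on X.

A ← Feas(A);  x ← KKT(A)
while m(x) > 0
    Bs ← A without its dual infeasible bounds
    B ← Feas(Bs);  y ← KKT(B)
    execute the one case that applies now:
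    Case 1: m(y) < m(x)
        keep B and y
    Case 2: m(y) ≥ m(x) = 1
        σ ← the dual infeasible bound in A
        B ← RSN(X − σ);  y ← KKT(B)
    Case 3: m(y) ≥ m(x) > 1
        if the enhancement is used and Bs ≠ ∅
            B ← Bs ∪ RSN(X[Bs]);  y ← KKT(B)
        if m(y) ≥ m(x)
            choose A0 ⊆ A with 0 < |A0| < m(x)
            B ← A0 ∪ RSN(X[A0]);  y ← KKT(B)
    A ← B;  x ← y
endwhile
return A
```

Table 1: The recursive SN-method on a box.

A set $\mathcal A_0$ as required in Case 3 always exists, since $|\mathcal A|\ge m(x)\ge2$.

### 2.2 Review of Related Arguments

The method, the merit function and the count used in Case 3 below are due to [3]. Induction on the number of bounds is used for symmetric $Q$ in [5] and [4, Section 5], where a convex objective is available.

The uniqueness argument in Subsection 3.1 is classical. It rests on the theorem of Fiedler and Pták [1] that a P-matrix reverses the sign of no nonzero vector, whose proof we include. Rohn [8] used that theorem for a short finiteness proof of a different algorithm, the least-index method of Murty [7].

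Our treatment of Case 2 has a combinatorial relative. A nondegenerate LCP with a P-matrix induces an orientation of the cube with a unique sink in every face [10]. Szabó and Welzl [11] showed that this property survives the reversal of all edges in chosen directions, and deduced that no two vertices have the same outgoing directions; see also [2, Section 2]. We reverse a bound instead. The result is just another box, so no preservation theorem and no nondegeneracy assumption is needed.

## 3 Finite Termination on Boxes with P-Matrices

### 3.1 Uniqueness

Let $x$ and $y$ be solutions on the same box and put $z=y-x$. Adding (1) for $x$ with $t=y_i$ to (1) for $y$ with $t=x_i$ gives $z_i(Qz)_i\le0$ for all $i$.

Suppose that $S=\{i:z_i\neq0\}$ is nonempty. Let $D$ be the diagonal matrix with entries $d_i=-(Qz)_i/z_i\ge0$, $i\in S$. Then $(Q_S+D)z_S=0$. This is impossible, because multilinearity of the determinant gives

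$$\det(Q_S+D)=\sum_{T\subseteq S}\det Q_T\prod_{i\in S\setminus T}d_i\ \ge\ \det Q_S>0 .$$

Hence $x=y$, and we have shown the following.

**Lemma 1 (Uniqueness)** *If $Q$ is a P-matrix, there is at most one solution on each box.*

### 3.2 Convergence Argument

We show by induction on the number of bounds that $\mathrm{RSN}(X)$ stops with a solution on $X$. If $X$ has no bounds, then $m(x)=0$ at the start and the loop is not entered. Otherwise, the induction hypothesis says that every recursive call stops with a solution on its box.

It now suffices to prove that a pass of the loop, started at $x\in X$, ends with

$$y\in X\qquad\text{and}\qquad m(y)<m(x). \tag{3}$$

**Case 1.** Here (3) holds by the definition of Feas and of the case.

**Case 2.** Let $\sigma$ be the lower bound $c$ at the index $j$, so that $x_j=c$ and $\alpha_j(x)<0$. The argument for an upper bound is symmetric. The point $y$ is a solution on $X-\sigma$.

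Suppose that $y\notin X$, that is, $y_j<c$. Reverse the bound: let $Z$ be the box obtained from $X$ by replacing $X_j$ with $(-\infty,c]$.

- The point $y$ is a solution on $Z$ by (2), since $y\in Z\subseteq X-\sigma$.
- The point $x\in Z$ is a solution on $Z$ too. It satisfies (1) for $i\ne j$ because $m(x)=1$, and $\alpha_j(x)(t-c)\ge0$ for all $t\le c$.

As $y_j\ne x_j$, this contradicts Lemma 1. Hence $y\in X$, and (2) gives $m(y)=0$.

**Case 3.** Any point $y$ obtained by fixing a set $\mathcal A_0$ is a solution on $X[\mathcal A_0]\subseteq X$. The two boxes differ in only $|\mathcal A_0|$ intervals, so $y\in X$ and $m(y)\le|\mathcal A_0|$. The trial with $\mathcal A_0=\mathcal B_s$ is kept only if $m(y)<m(x)$. Otherwise a set with $|\mathcal A_0|<m(x)$ is used. Either way (3) holds.

Since $0\le m\le n$, the loop ends after at most $n$ passes, with $x\in X$ and $m(x)=0$. This completes the induction. Together with Lemma 1, it proves our main result.

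**Theorem 2** *Let $Q$ be a P-matrix, $q\in\mathbb R^n$ and $X$ a box. There is exactly one solution on $X$, and the method of Table 1 finds it in finitely many steps. This holds with or without the enhancement, for all starting active sets and for all admissible choices of $\mathcal A_0$.*

## 4 Application to LCPs and BLCPs

### 4.1 The Theorems of [3]

It remains to match Table 1 with the notation of [3]. There the multiplier of an active lower bound is $\alpha_i(x)$, and that of an active upper bound is $-\alpha_i(x)$. So $m$ counts the negative multipliers and is the Cardinal Dual Infeasibility function [3, (10), (15)]. For the BLCP, our active set combines the two active sets of [3].

The rules [3, (11), (16), (17)] select at least one and fewer than $m(x)$ active bounds, so they are admissible choices of $\mathcal A_0$. The subproblems of lower order in [3] arise from ours by substituting the fixed variables and by eliminating any variable $x_j$ without bounds through $\alpha_j(x)=0$. This does not alter the iterates.

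In three places the pseudocode and the text of [3] differ. Table 1 reads them as follows.

(a) The stored value $\overline m$ is always the merit value of the current iterate, as in [3, Sections 3.1 and 4]. Tables 4 and 6 of [3] omit its update in Case 1.

(b) The set of fixed bounds is nonempty, as those sections require. The two tables omit this test in the enhancement.

(c) Case 2 drops only the dual infeasible bound, as in [3, Table 6]. The text of [3, Section 4] drops both bounds of the variable.

Taking $X=\mathbb R^n_+$ and $X=\prod_i[a_i,b_i]$ in Theorem 2 now gives the three results.

**Corollary 3 ([3, Theorems 5, 6 and 8])** *Let $Q$ be a P-matrix. The recursive SN-method of [3], read according to (a)–(c), finds the unique solution of the LCP or BLCP in finitely many steps, with or without the enhancement.*

### 4.2 Numerical Examples

The following examples are not part of the proof. They show that the other reading fails in each of (a)–(c). For an LCP we identify a bound with its index.

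**Example 1 (Reading (a))** Append one decoupled variable to the $3\times3$ instance of the family studied by Morris [6]:

$$Q=\begin{pmatrix}1&2&0&0\\0&1&2&0\\2&0&1&0\\0&0&0&1\end{pmatrix},\qquad q=-e .$$

The starting set $\{2,3,4\}$ gives $x=(1,0,0,1)^\top-(0,0,0,1)^\top=(1,0,0,0)^\top$ and $\alpha(x)=(0,-1,1,-1)^\top$, so $\overline m=2$. The step $\mathcal A\mapsto\mathrm{Feas}(\mathcal B_s)$ then yields

$$\{1,3\}\to\{1,2\}\to\{2,3\}\to\{1,3\}\to\cdots,$$

always with merit value 1. If $\overline m$ is not updated, Case 1 accepts these steps forever.

**Example 2 (Reading (b))** Consider the LCP with

$$Q=\begin{pmatrix}1&0&0\\2&1&0\\0&-2&1\end{pmatrix},\qquad q=-e .$$

The set $\mathcal A=\{1\}$ gives $x=(0,1,3)^\top$, $m(x)=1$ and $\mathcal B_s=\emptyset$. From $\mathrm{KKT}(\emptyset)=(1,-1,-1)^\top$ we get $\mathcal B=\{2,3\}$, $y=(1,0,0)^\top$ and $m(y)=1$.

Two decoupled copies of this instance therefore enter Case 3 with $\mathcal B_s=\emptyset$. Without the test, the enhancement calls the method on the same problem. If such calls start from the current active set, they never return.

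**Example 3 (Reading (c))** Consider the BLCP with

$$Q=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\1\end{pmatrix},\qquad X=[0,1]^2 .$$

Start with both lower bounds active, so that only the index 1 is dual infeasible. The next point is $y=(1,0)^\top$ with $\alpha(y)=(-1,-1)^\top$ and $m(y)=1$, so Case 2 applies.

The solution is $(1,1)^\top$. Its first coordinate lies on the opposite bound, whereas [3, Section 4] asserts that it lies strictly between the bounds. Dropping both bounds would force $x_1=2\notin X_1$. The argument of Subsection 3.2 therefore also closes a gap in the original proof for the BLCP.

## 5 Conclusion

For a P-matrix, finite termination of the recursive SN-method follows from uniqueness of solutions on boxes by one induction. Fixing $k$ bounds leaves at most $k$ dual infeasibilities. Dropping the only dual infeasible bound preserves primal feasibility, since otherwise the reversed bound would admit two solutions. These two observations cover the LCP, the BLCP and the enhancement, and they prove along the way that the solution exists.

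## References

[1] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12:382–400, 1962.

[2] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42(2):187–205, 2009.

[3] P. Hungerländer, J. Júdice, and F. Rendl. A recursive semi-smooth Newton method for linear complementarity problems. Preprint, Optimization Online, version of December 16, 2016.

[4] P. Hungerländer, B. Kaltenbacher, and F. Rendl. Regularization of inverse problems via box constrained minimization. arXiv:1807.11316, 2018.

[5] P. Hungerländer and F. Rendl. A feasible active set method for strictly convex quadratic problems with simple bounds. *SIAM Journal on Optimization*, 25(3):1633–1659, 2015.

[6] W. D. Morris, Jr. Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92:285–296, 2002.

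[7] K. G. Murty. Note on a Bard-type scheme for solving the complementarity problem. *Opsearch*, 11:123–130, 1974.

[8] J. Rohn. A short proof of finiteness of Murty's principal pivoting algorithm. *Mathematical Programming*, 46:255–256, 1990.

[9] H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. *Proceedings of the American Mathematical Society*, 9:805–807, 1958.

[10] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3(4):322–333, 1978.

[11] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, pages 547–555, 2001.
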